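# Minimax Manifold Learning from a Random Sample: The Role of the Codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of recovering a $C^2$ isometric embedding of a convex domain of $\mathbb R^k$ into $\mathbb R^d$ from $n$ random points on its image. The best available error bound is of order $(\log n/n)^{2/k}$. We show that the minimax rate for the mean error away from the boundary is $n^{-2/\min\{k,\,d-k\}}$, up to logarithmic factors, in all dimensions. When $d<2k$, the difficulty is thus governed by the codimension and not by the intrinsic dimension. In particular, a hypersurface of any dimension, such as the Swiss roll, can be unrolled with maximum error $(\log n/n)^2$ away from its boundary, and the exponent is optimal. The upper bounds rest on a quantitative form of the fact that flat submanifolds of small codimension are ruled. The lower bounds rest on an explicit, compactly supported $C^2$ bending of the Clifford torus.

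## 1 Introduction

Manifold learning seeks low-dimensional coordinates for data lying on a submanifold. In its basic version, which goes back to Isomap [17], the submanifold is $\mathcal M=\phi(\mathcal U)\subset\mathbb R^d$, where $\mathcal U\subset \mathbb R^k$ is convex and $\phi$ is an isometry. One observes $x_i=\phi(u_i)$, $i=1,\dots,n$, and wants to recover $\phi$ and the $u_i$ up to a rigid transformation of $\mathbb R^k$. A guiding principle of the subject is that the attainable accuracy is dictated by the intrinsic dimension $k$. We show that this principle fails when $d<2k$, and we identify the dimension that takes the place of $k$.

### 1.1 Existing error bounds

Error bounds for Isomap are derived in [4]. Arias-Castro and Chau [3] began an optimality theory. They show that, if the sample is an $\varepsilon$-covering of $\mathcal M$, then unrolling an interpolating surface recovers the $u_i$ to within $O(\varepsilon^2)$, and that no method does better on all such coverings. For a random sample, their upper bound is of order
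$$(\log n/n)^{2/k}. \tag{1.1}$$

Their lower bound holds already for $d=k+1$. It places the sample on a regular grid and hides wrinkles between the hyperplanes of the grid. A random sample would detect these wrinkles, so the argument does not apply to it.

For random samples on general $C^2$ submanifolds, (1.1) is optimal, up to logarithmic factors, for estimating the submanifold [8, 14] and for estimating its metric in relative error [2]. Submanifolds with boundary are treated in [1]. The lower bounds in these papers do not respect the constraint that $\mathcal M$ be isometric to a domain.

### 1.2 New error bounds

Fix integers $2\le k<d$ and constants $L\ge 4^k$ and $0<\rho\le 1/4$, and put
$$m:=\min\{k,\ d-k\}.$$
By an *isometry* we mean a $C^2$ map $\phi$, from an open convex subset of $B(0,L)\subset\mathbb R^k$ to $\mathbb R^d$, with $D\phi^\top D\phi=I$ and $\|D^2\phi\|\le L$.

**Assumption 1.1.** (a) $\mathcal U$ is open and convex, with $B(0,1)\subset\mathcal U\subset B(0,L)$, and $\phi$ is an isometry on $\mathcal U$ with $\|u-v\|\le L\|\phi(u)-\phi(v)\|$ for all $u,v$. (b) The $u_i$ are iid, with a density on $\mathcal U$ taking values in $[1/L,L]$.

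The domain, the isometry and the density are all unknown. An estimator returns a map $\hat\phi:\mathbb R^k\to\mathbb R^d$ and points $\hat u_1,\dots,\hat u_n$. With $\mathcal U_\rho:=\{u:\bar B(u,\rho)\subset\mathcal U\}$, its errors are
$$E_q^{\rm map}:=\inf_Q\|\hat\phi\circ Q-\phi\|_{L^q(\mathcal U_\rho)},\qquad E_1^{\rm pts}:=\inf_Q\frac1n\sum_{i:\,u_i\in\mathcal U_\rho}\|\hat u_i-Q(u_i)\|,$$
where $q\in\{1,\infty\}$, together with $E_\infty^{\rm pts}$, in which a maximum replaces the average. Here $Q$ ranges over the rigid transformations with $\|Q(0)\|\le L$. This bound prevents $\hat\phi$ from listing many candidates side by side. Section 6 explains why the boundary is set aside.

Our main result (Theorems 4.1 and 5.1) is that
$$c\,n^{-2/m}\ \le\ \inf_{\hat\phi}\ \sup\ \mathbb E\big[E_1^{\rm map}\big]\ \le\ C r_n,\qquad r_n:=\begin{cases}(\log n/n)^{2/m}, & m\ne2,\\ (\log n)^2/n,& m=2,\end{cases} \tag{1.2}$$
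where the supremum is over Assumption 1.1. The upper bound is attained by every interpolating surface in the model. The table lists the exponents $a$ that we obtain for a minimax risk $n^{-a+o(1)}$. An interval means that we only locate the exponent within it.

| | $d=k+1$ | $k+1<d<2k$ | $d\ge 2k$ |
|---|---|---|---|
| earlier bound (1.1) | $2/k$ | $2/k$ | $2/k$ |
| $E_1^{\rm map}$ | $2$ | $2/m$ | $2/k$ |
| $E_\infty^{\rm map}$ | $2$ | $[2/\min\{k,2m\},\,2/m]$ | $2/k$ |
| $E_1^{\rm pts}$ | $2$ | $[2/m,\,3/m]$ | $[2/k,\,3/k]$ |
| $E_\infty^{\rm pts}$ | $2$ | $[2/\min\{k,2m\},\,3/m]$ | $[2/k,\,3/k]$ |

For all four errors the exponent lies between $1/m$ and $3/m$. For the Swiss roll the rate is $n^{-2}$, where (1.1) gives $n^{-1}$.

### 1.3 The underlying geometry

It has been known since Cartan and Chern–Kuiper [5] that a flat submanifold with $d<2k$ contains straight pieces of dimension $k-m$; see also [10, 12, 16, 18]. We show that these pieces have a uniform size, and that they fit together well enough for $O(h^{-m})$ simplexes to approximate the surface to within $O(h^2)$. It follows that the class of isometries has $\delta$-entropy of order $\delta^{-m/2}$, up to a logarithm.

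For the lower bounds we need local perturbations of a flat surface that keep it exactly flat. We construct them for the Clifford torus in $\mathbb R^{2m}$, without adding a dimension. The tool is the vectorial Ribaucour transformation [7, 15], which has been used before to generate submanifolds of constant curvature [9]; see also [20]. What appears to be new is a singular choice of data that gives the transformation compact support.

### 1.4 Content

Section 2 gathers preliminary results. Section 3 constructs the mesh and bounds the entropy. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 discusses what remains open. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $k,d,L,\rho$ and may change with each appearance.

## 2 Preliminaries

### 2.1 Rulings

**Lemma 2.1** (Prop 2.1, Eq (2.2) and Th 3 in [12]). *Let $\phi$ be an isometry and $u$ a point of its domain. The bilinear map $B=D^2\phi(u)$ satisfies $\|B(v,w)\|^2=B(v,v)\cdot B(w,w)$. Moreover, $u$ is the center of a $(k-m)$-dimensional disc, of some positive radius, on which $D\phi$ is constant.*

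**Lemma 2.2** (Lem 2 in [10]). *Let $f$ be a $C^2$ function on an open ball, with $\operatorname{rank}D^2f\le1$. If $D^2f(y)\ne0$, then $\nabla f$ is constant and $D^2f$ is nonzero on the intersection of the ball with $y+\ker D^2f(y)$.*

The following consequence is standard; compare [16].

**Lemma 2.3.** *There is $c_0=c_0(k)>0$ such that, for $f$ as in Lemma 2.2 on $B(0,1)$, there is a 2-Lipschitz map $\nu:\mathbb R\to\mathbb R^k$ with $1\le\|\nu\|\le2$ for which $\nabla f$ is constant on every leaf $H_s:=\{y\in B(0,c_0):\nu(s)\cdot y=s\}$.*

*Proof.* Consider the hyperplanes given by Lemma 2.2 at points of $B(0,c_0)$. If there are none, take $\nu$ constant. Two of them that meet in $B(0,1)$ coincide, since both are parallel to $\ker D^2f$ at a common point.

Choose orthonormal coordinates $y=(y_1,y')$ in which one of them is $\{y_1=\text{const}\}$. For $c_0$ small, disjointness forces each to have an equation $y_1+\sigma\cdot y'=s$ with $|s|+\|\sigma\|\le Cc_0$. It also forces $\|\sigma-\tilde\sigma\|\le2|s-\tilde s|$ for any two of them. Extend $s\mapsto\sigma$ to a 2-Lipschitz map from $\mathbb R$ to the unit ball, and let $\nu=(1,\sigma)$.

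Each $y\in B(0,c_0)$ lies on exactly one leaf, because $s\mapsto y_1+\sigma(s)\cdot y'$ is a contraction. Hence $D^2f=0$ on the added leaves. ∎

### 2.2 The defect of an isometry

For an isometry $\phi$, define the *defect*
$$\Delta(u,v):=\|u-v\|^2-\|\phi(u)-\phi(v)\|^2,\qquad \Delta(S):=\sup_{u,v\in S}\Delta(u,v).$$
With $\gamma(t)=\phi(u+t(v-u))$, we have $\Delta(u,v)=\frac12\int_0^1\!\int_0^1\|\gamma'(s)-\gamma'(t)\|^2\,ds\,dt$. Therefore
$$0\le\Delta(u,v)\le L^2\|u-v\|^4. \tag{2.1}$$
We say that $z$ is *$\alpha$-deep* in a finite set $S$ if it is a convex combination of all the points of $S$ with weights at least $\alpha$.

**Lemma 2.4.** *Let $S,S'$ be finite subsets of the domain, and let $A$ be a random point of $S$.*

*(a) $\|\phi(\mathbb EA)-\mathbb E\phi(A)\|^2\le\Delta(S)/2$.*

*(b) If $\Delta(S)=0$, then $\Delta(\mathbb EA,v)=\mathbb E\Delta(A,v)$ for all $v$.*

*(c) If some point is $\alpha$-deep in both $S$ and $S'$, then $\Delta(S\cup S')\le\alpha^{-2}\max\{\Delta(S),\Delta(S')\}$.*

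*Proof.* Let $A,A',B,B'$ be independent, with $A'$ and $B'$ copies of $A$ and $B$, and with $\mathbb EA=\mathbb EB$. Expanding the squares, as in the usual proof of Kirszbraun's theorem, gives
$$2\,\mathbb E\Delta(A,B)+2\|\mathbb E\phi(A)-\mathbb E\phi(B)\|^2=\mathbb E\Delta(A,A')+\mathbb E\Delta(B,B').$$
Since $\Delta\ge0$, this yields (c), and it yields (a) when $B$ is constant. For (b), subtract from $\mathbb E\|A-v\|^2=\|\mathbb EA-v\|^2+\frac12\mathbb E\|A-A'\|^2$ the same identity for $\phi(A)$ and $\phi(v)$, and use (a). ∎

### 2.3 Random samples

Let $P_n$ be the empirical measure of $n\ge2$ iid draws from $P$.

**Lemma 2.5** ([11]). *Consider a class of sets of VC dimension at most $v$. With probability at least $1-n^{-2}$, every set $S$ in the class with $P(S)\ge Cv\log n/n$ contains a sample point, where $C$ is universal.*

**Lemma 2.6.** *Suppose $m\ge2$. Let $\mathcal E$ be a class of $[0,1]$-valued functions that has, for each $\delta\le1$, a $\delta$-net in supremum norm of log-cardinality at most $C\delta^{-m/2}\log(2/\delta)$. With probability at least $1-n^{-2}$,*
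$$Pe\le C(P_ne+r_n)\quad\text{and}\quad P_ne\le C(Pe+r_n),\qquad\forall e\in\mathcal E.$$

*Proof.* For each dyadic $\delta\in[(\log n/n)^{2/m},1]$ and each $\tilde e$ in the $\delta$-net, apply the multiplicative Chernoff bound to the set $\{\tilde e>2\delta\}$. A union bound gives, for all these $\delta$ and all $e$,
$$P(e>3\delta)\le2P_n(e>\delta)+C\delta^{-m/2}\log n/n,$$
and the same with $P$ and $P_n$ exchanged. Multiply by $\delta$ and sum. ∎

## 3 Meshes and entropy

In this section $\phi$ is an isometry on $V$, and constants may also depend on a margin $\varrho\in(0,1)$.

### 3.1 Flat discs

Lemma 2.1 gives no control on the radius of the disc. The defect provides one.

**Lemma 3.1.** *For every $u\in V_\varrho$ there are orthogonal vectors $v_1,\dots,v_{k-m}$ of length $\varrho/(k+1)$ with $\Delta(u+v_j,u-v_j)=0$. Moreover, $D\phi$ is constant on the convex hull of the points $u\pm v_j$.*

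*Proof.* It is enough to find one such vector in any given subspace $N$ of dimension greater than $m$, since we can then pass to orthogonal complements.

By Zorn's lemma, there is a maximal set $F\subset(u+N)\cap\bar B(u,\varrho)$ with $u\in F$ and $\Delta(F)=0$. It is closed, and it is convex by Lemma 2.4(b).

Take $y\in F$ with $\|y-u\|<\varrho$. By Lemma 2.1 and a dimension count, there are arbitrarily small $w\in N\setminus\{0\}$ with $\Delta(y+w,y-w)=0$. For each $a\in F$, Lemma 2.4(b) gives
$$\Delta(y+w,a)+\Delta(y-w,a)=2\Delta(y,a)=0.$$
Hence $y\pm w\in F$ by maximality. All extreme points of $F$ therefore lie on the sphere $\partial B(u,\varrho)$.

By the theorems of Minkowski and Carathéodory, $u$ is a convex combination of at most $k+1$ extreme points. One of them, say $a$, has weight at least $1/(k+1)$. Then $u\pm(a-u)/(k+1)\in F$, as required.

By Lemma 2.4(c) and (a), $\phi$ is affine on the convex hull of the $u\pm v_j$. There $D^2\phi(v_j,v_j)=0$, so $D^2\phi(v_j,\cdot)=0$ by Lemma 2.1. ∎

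### 3.2 A mesh with few simplexes

Each point is thus the center of a slab of volume of order $h^m$ on which $\phi$ is nearly affine. This does not yet give a small cover, because the slabs may point in different directions. Lemma 2.4(c) allows us to merge slabs that meet.

**Theorem 3.2.** *For $0<h\le\varrho/(k+1)$, the set $V_\varrho$ is covered by at most $Ch^{-m}$ simplexes in $V$, each with a vertex set of defect at most $Ch^4$. On each of them, $\phi$ is within $Ch^2$ of its affine interpolant.*

*Proof.* For $u\in V_\varrho$, complete the vectors of Lemma 3.1 to an orthogonal basis $v_1,\dots,v_k$ with $m$ vectors of length $h$. Let $S_u:=\{u\pm v_j\}$ and $K_u:=\operatorname{conv}\{\pm v_j\}$. Then $K_u$ has volume at least $ch^m$, and $\Delta(S_u)\le Ch^4$ by (2.1) and Lemma 2.4(c). Every point of $u+\frac12K_u$ is $\frac1{4k}$-deep in $S_u$.

Let $\theta=1/(4k+1)$, and write $u\sim a$ if $u+\theta K_u$ meets $a+\theta K_a$. Take a maximal family of points $a\in V_\varrho$ for which the sets $a+\theta K_a$ are disjoint. It has at most $Ch^{-m}$ members, and every $u\in V_\varrho$ satisfies $u\sim a$ for one of them. Fix a member $a$.

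Suppose $u\sim a$ and $u'\sim a$, with respective common points $z$ and $z'$. Lemma 2.4(c) at $z$ gives $\Delta(S_u\cup S_a)\le Ch^4$. Next, $z'$ is the midpoint of $z\in u+\theta K_u$ and $2z'-z\in a+3\theta K_a$, so it is $\frac1{8k}$-deep in $S_u\cup S_a$. A second application gives
$$\Delta(S_u\cup S_a\cup S_{u'})\le Ch^4. \tag{3.1}$$

If $u\sim a$, then $u-a=\theta(p+p')$ with $p\in K_u$ and $p'\in K_a$. The midpoints of $u\pm p$ and $a\pm p'$ are $a+\frac12(1\pm\theta^{-1})(u-a)$. Hence
$$a\pm2k(u-a)\in\operatorname{conv}(S_u\cup S_a). \tag{3.2}$$

Choose $a_1,\dots,a_k\sim a$ so that $|\det(a_1-a,\dots,a_k-a)|$ is at least half of its supremum, which is positive. By Cramer's rule, every $u\sim a$ equals $a+\sum_ic_i(a_i-a)$ with $|c_i|\le2$. By (3.2), it lies in the convex hull of $S_a\cup S_{a_1}\cup\dots\cup S_{a_k}$.

This set has at most $2k(k+1)$ points, and its defect is at most $Ch^4$ by (3.1). Triangulate its convex hull, and apply Lemma 2.4(a). ∎

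**Corollary 3.3.** *For $\delta\le1$, the isometries on $V$ with values in a given ball of radius $C$ have a $\delta$-net in $L^\infty(V_\varrho)$ of log-cardinality at most $C\delta^{-m/2}\log(2/\delta)$.*

*Proof.* Encode $\phi$ by the vertices of its mesh and their images, rounded to multiples of $h^4$. There are at most $\exp(Ch^{-m}\log(1/h))$ codes. If $\phi$ and $\psi$ have the same code, they differ by at most $Ch^4$ at the vertices of the mesh of $\phi$, since both are 1-Lipschitz. The vertex sets of that mesh then have defect at most $Ch^4$ for $\psi$ as well. By Lemma 2.4(a), $\|\phi-\psi\|\le Ch^2$ on $V_\varrho$. Take $h=c\sqrt\delta$. ∎

The family built in Section 5.2 shows that the exponent $m/2$ cannot be lowered.

## 4 Minimax manifold learning

### 4.1 Embedding by interpolation

Following [3], we select any pair $(\hat{\mathcal U},\hat\phi)$ that satisfies Assumption 1.1(a) and whose image contains the sample. The true pair is one candidate. We let $\hat u_i:=\hat\phi^{-1}(x_i)$, and we extend $\hat\phi$ to $\mathbb R^k$ through the metric projection onto the closure of $\hat{\mathcal U}$.

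**Theorem 4.1.** *Under Assumption 1.1, with probability at least $1-Cn^{-2}$, every such selection satisfies*
$$E_1^{\rm map}+E_1^{\rm pts}\le Cr_n,\qquad E_\infty^{\rm map}+E_\infty^{\rm pts}\le\begin{cases}C(\log n/n)^2,&d=k+1,\\ C(\log n/n)^{2/\min\{k,2m\}},&\text{in general.}\end{cases}$$

The errors are always bounded by a constant, so these bounds also hold in expectation. (A universally measurable selection exists by the Jankov–von Neumann theorem.)

Two lemmas reduce the theorem to a bound on the distance between the two surfaces. Write $\mathcal U^j:=\mathcal U_{j\rho/6}$, so that $\mathcal U^1\supset\dots\supset\mathcal U^6=\mathcal U_\rho$ are open and convex.

**Lemma 4.2.** *For every $\eta>0$ there is $\varepsilon_0>0$ with the following property. Let $(\mathcal U,\phi)$ and $(\hat{\mathcal U},\hat\phi)$ satisfy Assumption 1.1(a), and let every point of $\phi(\mathcal U)$ be within $\varepsilon_0$ of $\hat\phi(\hat{\mathcal U})$. Then there is a rigid $Q_0$ with $Q_0(\mathcal U^1)\subset\hat{\mathcal U}$ and $\|\hat\phi\circ Q_0-\phi\|_{C^1(\mathcal U^1)}\le\eta$.*

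*Proof.* Otherwise take counterexamples with $\varepsilon_0\to0$ and $\phi(0)=0$. By the theorems of Blaschke and Arzelà–Ascoli, along a subsequence the domains converge, and the maps converge uniformly and locally in $C^1$. The limits are bi-Lipschitz on the closed domains, they are $C^1$ and isometric inside, and the first image is contained in the second.

For these limits, let $Q_0=\hat\phi^{-1}\circ\phi$. By invariance of domain it maps $\mathcal U$ into the open set $\hat{\mathcal U}$. It is then $C^1$ with orthogonal derivative, hence rigid. This $Q_0$ works for all late terms of the subsequence, a contradiction. ∎

Fix a small constant $\eta$, put $\psi:=\hat\phi\circ Q_0$, and define
$$e(u):=\operatorname{dist}\big(\phi(u),\psi(\mathcal U^2)\big),\qquad u\in\mathcal U^3.$$

**Lemma 4.3.** *For $q\in\{1,\infty\}$ there is a rigid $Q_1$, within $C\eta$ of the identity, with $\|\psi\circ Q_1-\phi\|_{L^q(\mathcal U^6)}\le C\|e\|_{L^q(\mathcal U^3)}$.*

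*Proof.* For $u\in\mathcal U^3$, any minimizer of $v\mapsto\frac12\|\phi(u)-\psi(v)\|^2$ lies in $\bar B(u,2L\eta)$, where this function has Hessian $I+O(\eta)$. So the minimizer $\Theta(u)$ is unique, and $\Theta$ is $C^1$.

Let $w=\phi-\psi\circ\Theta$ and $A=D\psi\circ\Theta$, so that $\|w\|=e$ and $A^\top w=0$. Differentiating the last identity gives
$$(I+O(e))\,D\Theta=A^\top D\phi.$$
In particular, $\Theta$ is within $C\eta$ of the identity in $C^1$. It is thus a diffeomorphism onto its image, and $\Theta(\mathcal U^6)\subset\mathcal U^5\subset\Theta(\mathcal U^4)$.

Let $G:=(I-AA^\top)D\phi=(I-AA^\top)Dw$, and use the Frobenius norm. Since $(A^\top D\phi)^\top A^\top D\phi=I-G^\top G$, the singular values of $D\Theta$ are $1+O(\beta)$, where $\beta:=e+\|G\|^2$. The matrix $G$ has bounded derivatives, and $\|G\|^2=\langle G,Dw\rangle$. Integrating by parts against a cutoff $\chi\ge0$ gives
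$$\int\chi\|G\|^2\le C\int\big(\chi+\|\nabla\chi\|\,\|G\|\big)\,e.$$
For $q=1$ take a fixed cutoff. For $q=\infty$ take a cutoff on $B(u,c\|G(u)\|)$, where $\|G\|$ is comparable to $\|G(u)\|$. In both cases $\|\beta\|_{L^q(\mathcal U^4)}\le C\xi$, where $\xi:=\|e\|_{L^q(\mathcal U^3)}$.

For $u,v\in\mathcal U^6$, we compare the lengths of the segments $[u,v]$ and $[\Theta(u),\Theta(v)]$ with those of their images under $\Theta$ and $\Theta^{-1}$. This bounds $\big|\,\|\Theta(u)-\Theta(v)\|^2-\|u-v\|^2\big|$ by $C$ times the sum of the mean of $\beta$ on the first segment and the mean of $\beta\circ\Theta^{-1}$ on the second. Its $L^q$ norm in $(u,v)$ is therefore at most $C\xi$. (For $q=1$, at the point $(1-t)u+tv$, integrate first in $u$ if $t\le1/2$ and first in $v$ otherwise.)

We conclude as in Classical Scaling. Let bars denote centering over $\mathcal U^6$. Double centering gives
$$\|\bar\Theta(u)\cdot\bar\Theta(v)-\bar u\cdot\bar v\|_{L^q}\le C\xi.$$
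Multiply by $\bar v$ and integrate in $v$. The matrix $\int\bar v\,\bar\Theta(v)^\top$ is within $C\eta$ of $\int\bar v\bar v^\top\succeq cI$, so $\|\bar\Theta(u)-M\bar u\|_{L^q}\le C\xi$ for a matrix $M=I+O(\eta)$. Substituting this back gives $\|M^\top M-I\|\le C\xi$. Thus $\|\Theta-Q_1\|_{L^q}\le C\xi$ for a rigid $Q_1$ within $C\eta$ of the identity. Finally, $\|\psi\circ Q_1-\phi\|\le\|Q_1-\Theta\|+e$ pointwise. ∎

For hypersurfaces we also need the following, which is proved in Section 4.2.

**Proposition 4.4.** *Let $f,g$ be $C^2$ functions on $B(0,1)$, with $|f-g|\le1$, whose Hessians have norm at most 1 and rank at most 1. Suppose that $f-g$ has a zero in every set of volume at least $\varepsilon$ of the form*
$$P,\qquad P\cap\{f>\ell\},\qquad\text{or}\qquad P\cap\{f<\ell\}, \tag{4.1}$$
*where $P\subset B(0,1)$ is a parallelepiped and $\ell$ is affine. Then $|f-g|\le C\varepsilon^2$ on $B(0,1/2)$.*

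*Proof of Theorem 4.1.* With probability at least $1-Ce^{-cn}$ the $u_i$ form an $\varepsilon_0$-covering of $\mathcal U$, so Lemma 4.2 applies. Whenever $Q(u_i)\in\hat{\mathcal U}$, we have
$$\|\hat u_i-Q(u_i)\|\le L\|\phi(u_i)-\hat\phi(Q(u_i))\|. \tag{4.2}$$
With $Q=Q_0$, this shows that $e(u_i)=0$ for all $u_i\in\mathcal U^3$. The errors will be evaluated at $Q=Q_0\circ Q_1$, which is admissible since $Q(0)\in\hat{\mathcal U}$.

*Mean errors, $m\ge2$.* Let $\psi$ range over all isometries on $\mathcal U^1$ that are within 1 of $\phi$. By Corollary 3.3, the corresponding functions $e\mathbf 1_{\mathcal U^3}$ satisfy the hypothesis of Lemma 2.6. Hence $\|e\|_{L^1(\mathcal U^3)}\le Cr_n$ for every interpolant, and Lemma 4.3 bounds $E_1^{\rm map}$.

Lemma 2.6 also applies to the functions $\|\psi'-\phi\|\mathbf 1_{\mathcal U^6}$, where $\psi'$ is an isometry on $\mathcal U^2$ within 1 of $\phi$. Taking $\psi'=\psi\circ Q_1$ and using (4.2) bounds $E_1^{\rm pts}$.

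*Maximum errors.* By Lemma 4.3 and (4.2), it suffices to bound $\sup e$. Cover $\mathcal U^3$ by a bounded number of small balls, chosen independently of the sample. Near each of them, $\phi$ and $\psi$ parameterize the graphs of maps $f$ and $g$ over a ball of constant radius in a tangent space of $\mathcal M$, provided $\eta$ is small. These maps have bounded second derivatives, and $f$ is not random. It is enough to bound $f-g$ on the concentric ball of half the radius.

By (4.2), $f=g$ at the projections of the sample points on the graph of $f$. These projections have a density bounded below. Parallelepipeds form a class of bounded VC dimension, and so do all the sets (4.1) when $d=k+1$. By Lemma 2.5, each such set of volume at least $\varepsilon:=C\log n/n$ contains a zero of $f-g$.

When $d=k+1$, Lemma 2.1 shows that $D^2f$ and $D^2g$ have rank at most 1. After a fixed rescaling, Proposition 4.4 gives the bound $C\varepsilon^2$. This also settles the mean errors for $m=1$.

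In general, let $j=\min\{k,2m\}$. By Lemma 3.1, each of $Df$ and $Dg$ is constant on a $(k-m)$-disc of radius $c$ centered at a given point $y$. So $D(f-g)$ is constant on such a disc of dimension $k-j$. Thus $f-g$ is within $Ch^2$ of an affine map on a box centered at $y$, with $j$ sides of length $h$ and the others of length $c$. If $h^j=C\varepsilon$, each orthant of the box contains a zero of $f-g$. As $y$ lies in the convex hull of these zeros, $\|f(y)-g(y)\|\le C\varepsilon^{2/j}$. ∎

### 4.2 Hypersurfaces

We now prove Proposition 4.4. The hard case is when the rulings of $f$ and $g$ are transversal. It is handled by a stable form of Gallucci's theorem [6], which says that if three skew lines meet three others, then every transversal of the first triple meets every transversal of the second.

*Proof of Proposition 4.4.* Here constants depend only on $k$. Let $w=f-g$ and $\delta=\sup|w|$. We show, without using $|w|\le1$, that for every small $\eta>0$ there is $C_\eta\ge1$ such that
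$$|w(0)|\le C\eta\delta+C_\eta\varepsilon^2\qquad\text{whenever }\varepsilon\le1/C_\eta. \tag{4.3}$$

This suffices. Indeed, rescale $B(y,r)$, with $r=(1-\|y\|)/2$, to the unit ball. We get
$$|w(y)|\le C\eta\sup_{B(y,r)}|w|+C_\eta^2\varepsilon^2r^{-2k},$$
which holds trivially if $\varepsilon r^{-k}>1/C_\eta$. Hence $S:=\sup_y(1-\|y\|)^{2k}|w(y)|$ satisfies $S\le4^k(C\eta S+C_\eta^2\varepsilon^2)$, and we take $\eta$ small.

To prove (4.3), assume $\delta>0$, and let $h$ be $\varepsilon$ times a large constant depending on $\eta$. Let $H_s,\nu$ and $H'_t,\nu'$ be the leaves and normals that Lemma 2.3 provides for $f$ and for $g$.

*Step 1: a point of $H_0$ where $w$ is small.* The box centered at 0, with half-width $h$ across $H_0$ and $\eta$ along it, contains a zero of $w$. Let $y^*$ be the projection of that zero onto $H_0$. By Taylor's formula, $\|\nabla w\|\le2\delta/\tau+\tau$ on $B(0,1/2)$ for all $\tau\le1/2$. With $\tau=h/\eta$, this gives $|w(y^*)|\le2\eta\delta+h^2/\eta$. It remains to show that
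$$|w(y^*)-w(0)|\le C(\eta\delta+h^2). \tag{4.4}$$

Let $\theta$ be the sine of the angle between $H_0$ and $H_0'$. If $\theta\le h$, then on $H_0$ the function $w$ is within $h^2$ of an affine function, which is bounded there by $\delta+h^2$. Since $\|y^*\|\le C\eta$, (4.4) follows. Assume from now on that $\theta>h$.

*Step 2: coordinates.* Let $\kappa$ be a small constant, fixed before $\eta$. The constants in terms written $O(\kappa)$ do not depend on it. Set $y=Az$, where the columns of $A$ are chosen as follows.

- $A_3,\dots,A_k$ are orthogonal, have length $\kappa$, and are parallel to $H_0\cap H_0'$.
- $A_1$ is parallel to $H_0'$ and $A_2$ to $H_0$. Both are orthogonal to $A_3,\dots,A_k$, and $\nu(0)\cdot A_1=\nu'(0)\cdot A_2=\kappa\theta$.

All columns have length in $[\kappa/2,\kappa]$, and $|\det A|\asymp\kappa^k\theta$. After dividing the leaf parameters by $\kappa\theta$, the leaves become $\{\tilde\nu(s)\cdot z=s\}$ and $\{\tilde\nu'(t)\cdot z=t\}$. Here $\tilde\nu$ and $\tilde\nu'$ are $O(\kappa)$-Lipschitz, and their values at 0 are the first two basis vectors.

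Write $z''=(z_3,\dots,z_k)$. On $[-3,3]^k$, the map $z\mapsto(s,t,z'')$ fixes 0 and differs from the identity by an $O(\kappa)$-Lipschitz map. We use $(s,t,z'')\in[-1,1]^k$ as coordinates. The point $y^*$ has coordinates $(0,t^*,z''_*)$ of size at most $C\eta$.

For fixed $(s,t)$, the function $w$ is affine in $z''$. So $|w(y^*)-w(0,t^*,0)|\le C\eta\delta$. Writing $w(s,t)$ for $w(s,t,0)$, we have reduced (4.4) to
$$|w(0,t^*)-w(0,0)|\le C(\eta\delta+h^2). \tag{4.5}$$

*Step 3: most crossings are good.* We claim that, for each $t\in[-1,1]$, we have $|w(s,t)|\le h^2$ for all $s\in[-1,1]$ outside a set of measure $1/10$.

Let $\ell$ be the affine function tangent to $g$ along the leaf $t$. Put $v=\tilde\nu'(t)\cdot z-t$, and let $P$ be the parallelepiped $\{|v|\le h/\theta,\ |z_j|\le2\text{ for }j\ne2\}$. In the original coordinates, $P$ has volume at least $ch$ and lies within $h$ of the leaf. So $|g-\ell|\le h^2$ on $P$. By hypothesis, $|f-\ell|\le h^2$ on $P$ outside a set of volume $2\varepsilon$, which is an arbitrarily small fraction of $P$.

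Apply Fubini's theorem in the coordinates $(s,v,z'')$. For $s$ outside a set of measure $1/10$, the bound holds on three quarters of the slice $\{|v|\le h/\theta,\ z''\in[-1,1]^{k-2}\}$. It therefore holds at two opposite points of the slice. As $f-\ell$ is affine on the slice, the bound holds at its center, where $\ell=g$. This proves the claim.

We may thus choose $s_1\in[-1,-\frac12]$, $s_2\in[-\frac14,\frac14]$ and $s_3\in[\frac12,1]$ with
$$|w(s_i,0)|\le h^2,\qquad |w(s_i,t^*)|\le h^2. \tag{4.6}$$

*Step 4: line coordinates.* We work on the square $(s,t)\in[-1,1]^2$ in the plane $z''=0$. Subtract from both $f$ and $g$ a best uniform approximation of $f$ on that square by an affine function of $z$. Let $\Gamma:=\max\{\delta,\sup|f|\}$, the supremum being over the square.

- The leaf $s$ is a line $z_1=a+bz_2$, on which $f/\Gamma=\alpha+\beta z_2$.
- The leaf $t$ is a line $z_2=a'+b'z_1$, on which $g/\Gamma=\alpha'+\beta'z_1$.

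All these coefficients are bounded. Also, $a-s$, $a'-t$, $b$ and $b'$ are $O(\kappa)$, and $a=b=0$ when $s=0$. Solving for the intersection of the two lines gives
$$(1-bb')\,w(s,t)/\Gamma=X(s)\cdot Y(t), \tag{4.7}$$
where
$$X=(\alpha,\ \beta,\ \beta a-\alpha b,\ -1,\ -a,\ b),\qquad Y=(1,\ a',\ b',\ \alpha',\ \beta',\ \alpha'b'-\beta'a').$$

The coefficients $a',b'$ are Lipschitz in $t$. For $t\in\{0,t^*\}$, (4.6) determines $\alpha',\beta'$ to within $Ch^2/\Gamma$ from the values of $f/\Gamma$ at $(s_1,t)$ and $(s_3,t)$, and these values are Lipschitz in $t$. Hence
$$\|Y(t^*)-Y(0)\|\le C(\eta+h^2/\Gamma). \tag{4.8}$$
If $\Gamma\le\delta/\kappa$, then (4.7) and (4.8) give (4.5).

*Step 5: the case $\Gamma>\delta/\kappa$.* Now $f/\Gamma$ is within $\kappa$ of $g/\Gamma$, so it is within $O(\kappa)$ of an affine function in each of $s$ and $t$ separately. Therefore
$$f/\Gamma=p_0+p_1s+p_2t+\gamma st+O(\kappa),$$
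with bounded coefficients. Since $f/\Gamma$ is at distance 1 from the affine functions of $z$, we have $|\gamma|\ge1/2$.

Up to $O(\kappa)$, entries 3, 4, 5 of $X(s)$ are $(p_2s+\gamma s^2,-1,-s)$, and entries 1, 2, 6 of $Y(t)$ are $(1,t,-p_1t-\gamma t^2)$. By the Vandermonde determinant, for $\kappa$ small, each of the triples $X(s_1),X(s_2),X(s_3)$ and $Y(-1),Y(0),Y(1)$ has smallest singular value at least $c$.

By (4.7), every $X(s)$ is within $C\delta/\Gamma$ of the orthogonal complement of the second triple. That complement has dimension three, and the projections of the $X(s_i)$ form a well-conditioned basis of it. Consequently
$$X(0)=\sum_ic_iX(s_i)+O(\delta/\Gamma),\qquad|c_i|\le C.$$
Using (4.6), (4.7) and (4.8),
$$|w(0,t^*)-w(0,0)|=\Gamma\,\big|X(0)\cdot(Y(t^*)-Y(0))\big|\le Ch^2+C\delta(\eta+h^2/\Gamma),$$
which gives (4.5). ∎

## 5 Information bounds

**Theorem 5.1.** *For $n$ large, every estimator satisfies*
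$$\sup\mathbb E\big[E_1^{\rm map}\big]\ge c\,n^{-2/m},\qquad\sup\mathbb E\big[E_1^{\rm pts}\big]\ge c\,n^{-3/m},$$
*where the suprema are over Assumption 1.1. This holds even if $\mathcal U$ is a known cube and the density is uniform. If $d=k+1$, then for every $\gamma>0$ we also have $\sup\mathbb E[E_1^{\rm pts}]\ge c_\gamma n^{-2-\gamma}$ over Assumption 1.1.*

### 5.1 Bending the Clifford torus

Let $\phi_0(s):=(\cos s_1,\sin s_1,\dots,\cos s_m,\sin s_m)$, an isometric immersion of $\mathbb R^m$ into $\mathbb R^{2m}$.

**Proposition 5.2.** *For every large enough $\Lambda$ and every $h\in(0,1]$, there is a $C^2$ isometric immersion $\phi_1:\mathbb R^m\to\mathbb R^{2m}$ such that:*

*(a) $\phi_1=\phi_0$ outside $(-h,h)^m$, and $\|\phi_1-\phi_0\|_{C^2}\le C\Lambda^{-1/9}$;*

*(b) $\phi_1(s-\zeta)=\phi_0(s)$ for $s\in[-h/2,h/2]^m$, where $\zeta:=(mh^3/\Lambda)(1,\dots,1)$;*

*(c) $\|\phi_1-\phi_0\|\ge c_\Lambda h^2$ on some ball of radius $c_\Lambda h$.*

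Part (b) says that the middle of the cube slides along the torus.

*Proof.* Equip $\mathbb R^{2m}\times\mathbb R^m$ with the form $\langle(x,u),(x',u')\rangle=x\cdot x'-u\cdot u'$. A map $u\mapsto x(u)$ is isometric exactly when this form vanishes on the tangent spaces of its graph.

Let $Z(s)=(\phi_0(s),s)$. Put $\tau_j=\partial_j\phi_0$ and $\nu_j=\partial_j\tau_j$, so that $\partial_j\nu_j=-\tau_j$. Let $\mathbf e_j$ be the basis of the second factor. The vectors $\xi_j:=\partial_jZ=\tau_j+\mathbf e_j$ satisfy $\langle\xi_i,\xi_j\rangle=0$ for all $i,j$.

*Step 1: the transformation.* Let $a:(-h,h)\to\mathbb R^2$ be smooth. Write $a_j=a(s_j)$ and $g_j=a_j''''+a_j''$. On the cube $(-h,h)^m$, define a linear map $F:\mathbb R^2\to\mathbb R^{3m}$, a vector $p$, a scalar $\omega$ and a matrix $\Omega$ by
$$F=\sum_j\big(\xi_j\,a_j'''^{\top}-\nu_j\,a_j''^{\top}+\mathbf e_j\,a_j'^{\top}\big),\qquad p=-\sum_ja_j,$$
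$$\omega=\frac{\Lambda}{h^4}-\frac12\sum_j\int_0^{s_j}\det(a',a''''+a''),\qquad\Omega=\frac12F^*F+\omega\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Here $F^*$ is the adjoint with respect to the form. Direct computation gives $\partial_jF=\xi_jg_j^\top$ and $F^*\xi_j=-a_j'$. Therefore
$$\partial_jp=F^*\partial_jZ,\qquad\partial_j\Omega=F^*\partial_jF=-a_j'g_j^\top,\qquad\Omega+\Omega^\top=F^*F.$$

Where $\Omega$ is invertible, define the Ribaucour transform [7, 15]
$$\tilde Z=(\tilde x,\tilde u):=Z-F\Omega^{-1}p,$$
and let $R:=I-F\Omega^{-1}F^*$. The third identity above gives $R^*R=I$. The first two give
$$\partial_j\tilde Z=(1-g_j^\top\Omega^{-1}p)\,R\xi_j,\qquad R\xi_j=\xi_j+F\Omega^{-1}a_j'. \tag{5.1}$$
Hence $\langle\partial_i\tilde Z,\partial_j\tilde Z\rangle=0$ for all $i,j$.

*Step 2: the choice of $a$.* The denominator $\Omega$ is a sum of functions of one variable, as in the lump solutions of [13]. We make it blow up on every face of the cube.

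Let $w(t)=1/(1-t^2)$. Fix a smooth $b:(-1,1)\to\mathbb R^2$ with
$$b(t)=(t,1)\ \text{ for }|t|\le\tfrac12,\qquad b(t)=(\cos w(t),\sin w(t))\ \text{ for }|t|\ge\tfrac34,$$
and set $a(s)=b(s/h)$. Since $w'=2tw^2$ and $w^{(l)}=O(w^{l+1})$, we have $b^{(l)}=O(w^{2l})$ and $b''''=w'^4b+O(w^7)$. It follows that
$$-\det(b',b''''+h^2b'')=w'^5+O(w^9).$$
The integral of $w'^5$ from 0 to $t$ is at least $cw(t)^9-C$, for either sign of $t$, while that of $w^9$ is $O(w(t)^8)$.

Define
$$W:=\max_jw(s_j/h),\qquad r:=\frac h{W^2},\qquad\eta:=\frac{W^8}{\Lambda+W^9}.$$
Then $\eta\le\Lambda^{-1/9}$, and $\eta\to0$ at the boundary of the cube. For $\Lambda$ large,
$$\omega\ge ch^{-4}(\Lambda+W^9)=cr^{-4}/\eta,\qquad a_j^{(l)}=O(r^{-l})\quad(0\le l\le4).$$
Moreover,
$$F^*F=\sum_j\big(a_j''a_j''^\top-a_j'''a_j'^\top-a_j'a_j'''^\top-a_j'a_j'^\top\big)=O(r^{-4}),$$
and $\nabla\Omega=O(r^{-5})$. So $\Omega$ is invertible on the whole cube, with
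$$\Omega^{-1}=O(\eta r^4),\qquad\nabla(\Omega^{-1})=O(\eta^2r^3). \tag{5.2}$$

*Step 3: regularity.* By (5.1) and (5.2), $\tilde Z-Z=O(\eta r)$ and $D\tilde Z-DZ=O(\eta)$. So $\tilde Z$, extended by $Z$ outside the cube, is $C^1$. For $\Lambda$ large, $\tilde u$ is a $C^1$ diffeomorphism of $\mathbb R^m$ that equals the identity outside the cube. By Step 1, $\phi_1:=\tilde x\circ\tilde u^{-1}$ is isometric.

To see that $\phi_1$ is $C^2$, let $T$ and $N$ be the matrices with columns $\tau_j$ and $\nu_j$. For $l=1,2,3$, let $M_l$ have entries $(a_i^{(l)})^\top\Omega^{-1}a_j'$. By (5.2),
$$M_l=O(\eta r^{3-l}),\qquad\nabla M_l=O(\eta r^{2-l}).$$
The tangent space of the graph is spanned by the $R\xi_j$, whose two components are the columns of $T(I+M_3)-NM_2$ and of $I+M_1+M_3$. Thus
$$D\phi_1\circ\tilde u=T-(TM_1+NM_2)(I+M_1+M_3)^{-1}.$$
The last term is $O(\eta r)$ and its gradient is $O(\eta)$, so it extends by zero to a $C^1$ function. This proves that $\phi_1$ is $C^2$, and it proves (a).

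*Step 4: the middle of the cube.* On $[-h/2,h/2]^m$ we have $a_j'=(1/h,0)^\top$, and the higher derivatives vanish. There $\omega=\Lambda/h^4$, the first row of $\Omega^{-1}$ is $(0,-1/\omega)$, and the second entry of $p$ is $-m$. So $F\Omega^{-1}p=(0,\zeta)$, which is (b).

For (c), let $v=\phi_1-\phi_0$. As both maps are isometric,
$$\partial_1(\tau_1\cdot v)=\nu_1\cdot v-\tfrac12\|\partial_1v\|^2.$$
Since $D^2v$ is bounded, Landau's inequality bounds the right side by $C\sup\|v\|$. Now $\tau_1\cdot v$ vanishes at $(-h,0,\dots,0)$, and by (b) it equals $\sin(mh^3/\Lambda)$ at 0. Hence $\sup\|v\|\ge c_\Lambda h^2$. Taylor's formula at a maximizer of $\|v\|$ gives (c). ∎

### 5.2 Arbitrary codimension

We prove the first two bounds of Theorem 5.1. Let $\mathcal U=(-1,1)^k$ with the uniform density, and fix $\Lambda$ large. Tile $[-\frac12,\frac12]^m$ by $N=(2h)^{-m}$ cubes of side $2h$, where $2n\le N\le Cn$.

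Translations act on $\phi_0$ by rotations, so Proposition 5.2 can be applied in each cube. For $\sigma\in\{0,1\}^N$, apply it in those cubes $j$ with $\sigma_j=1$, and take the product with the identity of $\mathbb R^{k-m}$. This gives a map $\phi^\sigma:\mathcal U\to\mathbb R^{k+m}\subset\mathbb R^d$, which satisfies Assumption 1.1 by part (a). By part (c), these $2^N$ maps are $ch^2$-separated in supremum norm, which justifies the remark after Corollary 3.3.

A *cell* is the product of a cube with $(-1,1)^{k-m}$. Its *island* is the image under $\phi_0\times{\rm id}$ of the product of the middle of the cube with $(-1,1)^{k-m}$. By part (b), the island belongs to the surface, and carries the same measure, for both values of $\sigma_j$.

Draw $\sigma$ uniformly. Reveal the cell of each sample point and whether the point is in the island. Also reveal $\sigma_j$ for each cell that has a sample point outside its island. The likelihood does not depend on the remaining bits, so they are conditionally independent and fair.

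*The isometry.* At least $N/2$ cells are empty. Fix $Q$, and consider the integral of $\|\hat\phi\circ Q-\phi^\sigma\|$ over $[-\frac12,\frac12]^k$. The empty cells contribute independently. By part (c), each contributes at least $ch^{m+2}$ with probability at least $1/2$. So the integral is at least $ch^2$, except with probability $e^{-cn}$.

A union bound extends this to an $h^4$-net of the admissible $Q$, whose size is polynomial in $n$. If $Q$ is within $h^4$ of a net point $Q'$, a change of variables gives
$$\int_{\mathcal U_\rho}\|\hat\phi\circ Q-\phi^\sigma\|\ \ge\ \int_{[-\frac12,\frac12]^k}\|\hat\phi\circ Q'-\phi^\sigma\|-Ch^4.$$
Hence $E_1^{\rm map}\ge ch^2\asymp n^{-2/m}$ with probability tending to 1.

*The embedded points.* Count the sample points that are alone in their cell, lie in its island, and have their last $k-m$ coordinates in $[-\frac12,\frac12]$. This count is at most $n$ and has expectation at least $cn$. So it is at least $cn/2$ with probability at least $c/2$.

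For each such point, $u_i$ takes one of two values at distance $\|\zeta\|\asymp h^3$, independently and with equal probabilities. The same net argument gives $E_1^{\rm pts}\ge ch^3\asymp n^{-3/m}$ with probability bounded away from zero. ∎

### 5.3 Hypersurfaces

For the last bound of Theorem 5.1, we randomize the wrinkles of [3] and use the unknown density to hide their number. The moment matching is of the kind used in [19].

Fix an integer $J\ge1$. Constants may now depend on it. There is $\chi:[-\frac12,\frac12]\to[-1,1]$ with
$$\int\chi>0,\qquad\int\chi(\lambda)(1+\lambda)^l\,d\lambda=0\quad(1\le l\le J),$$
namely a multiple of the component of 1 orthogonal to these powers.

Let $N=\lceil n^{1+2/J}\rceil$, and cut $[-\frac14,\frac14]$ into $N$ blocks of length $2h$. We define two priors, labeled $\pm$. Independently for each block, draw $\lambda_j$ uniformly in $[-\frac12,\frac12]$, and then $\sigma_j\in\{0,1\}$ with $\mathbb P(\sigma_j=1\mid\lambda_j)=(1\pm\chi(\lambda_j))/2$.

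Fix a nonzero smooth $\beta$ supported in $(0,1)$, with $|\beta''|\le1$. Let $f(t)=\sum_j\sigma_jh^2\beta((t-t_j)/h)$, where $t_j$ is the left end of block $j$. The surface is
$$\{(t,y,f(t)):t\in(-1,1),\ y\in(-1,1)^{k-1}\},$$
parameterized by $y$ and by arc length from $t=0$. Draw $y$ uniformly. Draw $t$ with density $(1+\lambda_j)/2$ on the left half of block $j$, density $(1-\lambda_j)/2$ on its right half, and density $1/2$ elsewhere. Assumption 1.1 holds for $n$ large.

The law of the block counts does not depend on the parameters. Suppose a block has $l$ points in its left half and $l'$ in its right half, with $l+l'\le J$. If $l=0$, these points do not depend on $\sigma_j$. If $l\ge1$, then $(1+\lambda)^l(1-\lambda)^{l'}$ is orthogonal to $\chi$. In both cases the two priors give the same likelihood. Some block has more than $J$ points with probability at most $N(nh)^{J+1}\le1/n$. So the two laws of the sample are within $1/n$ in total variation.

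The wrinkles add a length $\ell=\mu\sum_j\sigma_j$, where $\mu\asymp h^3$. By the law of large numbers, $\ell=\ell_\pm+o_P(h^2)$ under the two priors, with $\ell_+-\ell_-\ge ch^2$.

Consider the two groups of sample points with $y\in[-\frac12,\frac12]^{k-1}$ and with $t\in[-\frac12,-\frac14]$ or $t\in[\frac14,\frac12]$. With probability tending to 1, each has at least $cn$ members. For $i$ in the first group and $j$ in the second, with coordinates $(t,y)$ and $(t',y')$,
$$\|u_i-u_j\|^2=(t'-t+\ell)^2+\|y'-y\|^2.$$
The mean of $\|u_i-u_j\|$ over these pairs is thus a known function of $\ell$, with derivative at least $c$. The mean of $\|\hat u_i-\hat u_j\|$ is within $CE_1^{\rm pts}$ of it.

So any embedding yields an estimate of $\ell$ with error at most $CE_1^{\rm pts}$. Since the priors cannot be told apart, under one of them $E_1^{\rm pts}\ge ch^2\asymp n^{-2-4/J}$ with probability at least $1/3$. Taking $J\ge4/\gamma$ completes the proof of Theorem 5.1. ∎

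## 6 Discussion

Some restriction near the boundary is necessary for a rate that depends only on the codimension. Suppose $\mathcal U$ is a ball. It has on the order of $t^{-(k-1)/2}$ disjoint caps of height $t$, and each can be bent along its base independently of the others, even when $d=k+1$. For $t\asymp n^{-2/(k+1)}$, a fixed fraction of the caps contain no sample point. The argument of Section 5.2 then bounds the $L^1(\mathcal U)$ error from below by $cn^{-6/(k+1)}$.

For hypersurfaces we determine the exponent for all four errors. For $m\ge2$, two questions remain. The first is whether $E_\infty^{\rm map}$ obeys the rate (1.2) when $k+1<d<2k$. A version of Proposition 4.4 in higher codimension would imply this. The second is where in $[2/m,3/m]$ the exponent for $E_1^{\rm pts}$ lies when the density is unknown.

Finally, the estimator of Section 4 is not constructive. Theorem 3.2 suggests that a practical method would have to use long, thin simplexes aligned with the rulings, rather than the well-shaped simplexes of the mesh used in [3].
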